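# ON DENSITY ESTIMATION OVER FOURIER ELLIPSOIDS BEYOND PINSKER'S FORMULA

Claude

*Autonomous unpublished manuscript*

We study the minimax $L_2$ risk for densities on $R^k$, $k\ge2$, whose characteristic functions lie in an ellipsoid. The weight of the ellipsoid is finite near the origin, monotone in the modulus of each coordinate, and of at least power growth along rays. We find the order of the risk for all such weights, and its exact asymptotics when the square root of the weight is convex in logarithmic coordinates. The answer is Pinsker's formula with slabs around the coordinate hyperplanes removed. Pinsker's formula itself can give a wrong constant. It can even be infinite while the true rate is parametric up to a logarithmic factor.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent vectors in $R^k$, $k\ge2$, with density $f$ and characteristic function $\hat f$. Write $d^*t=(2\pi)^{-k}dt$, and let $\|\cdot\|$ be the $L_2$ norm. For a Borel weight $\phi:R^k\to[0,\infty]$ put, with $0\cdot\infty=0$,

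$$\|f\|_\phi^2=\int\phi|\hat f|^2d^*t,\qquad \Sigma_\phi=\{\text{densities } f:\|f\|_\phi\le1\},\qquad \Delta_n=\inf_{f_n}\sup_{f\in\Sigma_\phi}E_f\|f_n-f\|^2 .$$

The infimum is over all estimators.

Hasminskii and Ibragimov (1990, Section 6, item 5) asked for the precise asymptotics of the risk on sets of this form. Their model result, from Ibragimov and Hasminskii (1982), is $n\Delta_n\to(2\pi)^{-k}\operatorname{meas}\Lambda$ for densities with spectrum in a symmetric convex compact set $\Lambda$. They attribute it to the presence of a reproducing kernel.

The expected general answer is the quantity of Pinsker (1980),

$$P_n=\inf_{\lambda>0}\Big\{\lambda^2+\frac1n\int(1-\lambda\sqrt\phi)_+^2\,d^*t\Big\}.$$

The kernel with Fourier transform $(1-\lambda\sqrt\phi)_+$ shows that $\Delta_n\le P_n$. Asymptotic equality was proved in the discrete setting by Efroimovich and Pinsker (1982). For Sobolev and analytic classes on the line see Golubev (1992), Schipper (1996), Dalelane (2005) and Efromovich (2008). Rates under mixed smoothness, with the lower derivatives also bounded, were studied by Cleanthous, Georgiadis and Porcu (2019) and Ding et al. (2020). In all exact results on these ellipsoids that we know of, a linear estimator is asymptotically minimax.

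In several dimensions the general answer is different. For $h\in(0,\infty)^k$ put $[h]=h_1\cdots h_k$, $W_h=\{t:|t_i|>h_i\text{ for all }i\}$, and

$$V_h(\lambda)=\int_{W_h}(1-\lambda\sqrt\phi)_+^2\,d^*t,\qquad V(\lambda,x)=\sup_{[h]=x}V_h(\lambda),$$

$$r_n=\inf_{\lambda>0}\{\lambda^2+n^{-1}V(\lambda,\lambda^2)\}.\tag{1.1}$$

We use three conditions.

**(C1)** The weight is finite near the origin, depends only on $|t_1|,\dots,|t_k|$, and is nondecreasing in each of them. For some $b>1$, $\phi(bt)\ge4\phi(t)$ for all $t$.

**(C2)** The product $|t_1\cdots t_k|$ is bounded on $\{\phi\le1\}$.

**(C3)** The function $y\mapsto\sqrt{\phi(e^{y_1},\dots,e^{y_k})}\in[0,\infty]$ is convex.

**THEOREM 1.** *Assume (C1).*

(i) *If (C2) fails, then $\Delta_n=\infty$ for every $n$.*

(ii) *If (C2) holds, then $\Delta_n\asymp r_n\to0$.*

(iii) *If (C2) and (C3) hold, then $\Delta_n/r_n\to1$.*

Conditions (C1) and (C3) hold for every finite positive combination of nonconstant monomials $\prod|t_i|^{2\alpha_i}$, $\alpha_i\ge0$. So the theorem settles the problem for every ellipsoid defined by finitely many partial derivatives. Here are two consequences, derived in Sections 4 and 5.

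For densities with spectrum in the cross $\{|t_1\cdots t_k|\le a\}$, which has infinite measure,

$$\Delta_n\sim\frac{a}{\pi^k(k-1)!}\,\frac{(\ln n)^{k-1}}n .$$

On this class no sequence of linear estimators is even uniformly consistent.

For densities on $R^3$ with $\|\partial_1\partial_2\partial_3f\|^2+\|\nabla f\|^2\le1$, Pinsker's formula has the right order but the wrong constant: $\Delta_n/P_n\to(11/12)^{2/3}$.

Formula (1.1) can be explained as follows. Since a density is nonnegative, it can carry a perturbation of squared norm $\lambda^2$ only on a volume of order at most $\lambda^{-2}$. A box with sides $1/h_i$ does not resolve frequencies $|t_i|\ll h_i$. The main work is to show that no set of the same volume is harder than a box, and that the relevant set can be learned from the data.

## 2. Upper bounds

Until the last paragraph of Section 3 we assume (C1) and (C2) and take $n$ large. We write $m=\ln n$ and $r=r_n$. The constants $c,C$, and those implied by $\lesssim$, may depend on $\phi$ and $k$. A subscript shows any further dependence.

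We first collect some properties of (1.1). Put

$$\Lambda_s=\{\phi\le s^2\},\qquad v(s)=\sup_{\Lambda_s}|t_1\cdots t_k|,\qquad v_n=v(r^{-1/2}).$$

By (C1), $\Lambda_{2s}\subset b\Lambda_s$. Hence $v(2s)\le b^kv(s)$, and $0<v(s)<\infty$ for all $s>0$. Passing to logarithmic coordinates gives, for $\Phi\ge0$,

$$\int_{W_h}\Phi(|t_1\cdots t_k|)\,d^*t=\frac1{\pi^k(k-1)!}\int_{[h]}^\infty\Phi(p)\ln^{k-1}(p/[h])\,dp.\tag{2.1}$$

The function $V$ is nonincreasing in both arguments. With $v=v(1/\lambda)$,

$$V(\lambda,x)\le v\ln_+^{k-1}(v/x),\qquad V(\lambda,x)\ge cv\quad\text{if }x\le cv.\tag{2.2}$$

The first bound follows from (2.1). For the second, integrate over the box between $t/2$ and $t$, where $t\in\Lambda_{1/(2\lambda)}$ has nearly maximal product.

We call $\{t:h_i<|t_i|\le e^Mh_i\text{ for all }i\}$ the *logarithmic cube* with corner $h$ and side $M$. It contains $\Lambda_s\cap W_h$ if $e^M\ge v(s)/[h]$. We call the cube *small* if $M=m/(2k)$. A small cube has measure at most $2^k\sqrt n\,[h]$.

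**LEMMA 1.** (i) *We have $r\to0$ and $1\lesssim v_n\lesssim nr\lesssim m^{k-1}v_n$.*

(ii) *For $A\ge1$, the part of $\Lambda_{A/\sqrt r}$ in any logarithmic cube of side $M$ has measure $\lesssim_A(1+M/m)^knr$.*

(iii) *Under (C3), $V(\lambda,re^{-\sqrt m})\sim V(\lambda,re^{\sqrt m})$ uniformly for $r/m\le\lambda^2\le2r$.*

(iv) *Under (C3), $P_n\sim r$ along any subsequence on which $v_n/(nr)$ is bounded away from zero.*

PROOF. (i) Since $V$ is finite, $r\to0$. By (2.2), $V(\lambda,\lambda^2)\ge c$ for small $\lambda$. Hence $r\gtrsim1/n$ and $v_n\le n^C$. The definition of $r$ and monotonicity give

$$V(\sqrt{r/2},r/2)\ge nr/2,\qquad V(\sqrt{2r},2r)\le2nr.\tag{2.3}$$

Now apply (2.2).

(ii) After a dilation depending on $A$ and a subdivision, it suffices to treat $\Lambda_{1/\sqrt{8r}}$ and a small cube with corner $h$. If $[h]<2r$, the whole cube has measure $\lesssim r\sqrt n$. If $[h]\ge2r$, use (2.3), noting that $1-\sqrt{2r\phi}\ge1/2$ on this set.

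(iii) We have $V_h(\lambda)=\pi^{-k}\int_{y>\ln h}\rho(y)\,dy$, where

$$\rho(y)=\big(1-\lambda\sqrt{\phi(e^y)}\big)_+^2e^{y_1+\dots+y_k}$$

is log-concave. Marginals of log-concave functions are log-concave [Prékopa (1973)]. Thus $z\mapsto V_{e^z}(\lambda)$ is log-concave, and $\Gamma(M)=\ln V(\lambda,re^{-M})$ is concave.

By (2.2) and (i), $e^{\Gamma(-m/2)}\gtrsim v_n$ and $e^{\Gamma(-\sqrt m)}\le m^Cv_n$. So the slope of $\Gamma$ to the right of $-\sqrt m$ is $O(m^{-1}\ln m)$, which proves (iii).

(iv) Take a near minimizer in (1.1), and increase $\lambda^2$ to $r/m$ if necessary. This gives $\lambda_n$ with

$$r/m\le\lambda_n^2\le2r,\qquad \lambda_n^2+n^{-1}V(\lambda_n,\lambda_n^2)\le(1+2/m)r.\tag{2.4}$$

Define $\rho$ with $\lambda=\lambda_n$. Since $\sup\rho\ge v(1/(2\lambda_n))/4$, there is a point $y^0$ with $\rho(y^0)\gtrsim nr$. Let $Q=\{|y-y^0|_\infty<m/(2k)\}$. Its lower corner corresponds to a vector $h$ with $[h]\gtrsim r\sqrt n$, so $\int_Q\rho\lesssim nr$.

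By monotonicity of $\phi$, $\rho(y-u)\ge e^{-k}\rho(y)$ for $u\in[0,1]^k$. In particular $\rho(y^0)\asymp nr$.

Suppose that $\rho(y^1)\ge\rho(y^0)/2$ at a point with $|y^1-y^0|_\infty=D$. Integrating over $[y^0,y^1]-[0,1]^k$ gives $\int_Q\rho\gtrsim Dnr$. This is impossible if $D$ is a large enough constant. Log-concavity now yields $\rho(y)\le\rho(y^0)2^{-|y-y^0|_\infty/D}$ for $|y-y^0|_\infty\ge D$. Hence $\int_{Q^c}\rho=o(nr)$, and $r\le P_n\le r+o(r)$. □

The next lemma is the main step. On an arbitrary set of finite measure, slabs of frequencies can be discarded at small cost, provided their widths depend on the point. The triangular construction in the proof is borrowed from Knothe (1957). We write $|\Omega|$ for Lebesgue measure.

**LEMMA 2.** *Let $\Omega$ be a Borel set with $0<|\Omega|<\infty$. Let $\varepsilon>0$ and $\varepsilon_1=(1+\sqrt\varepsilon)^k-1$. There are a Borel function $h(y)$ and an operator $G$ on $L_2(R^k)$ with $\|G-I\|\le\varepsilon_1$ such that, for almost all $y\in\Omega$,*

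$$[h(y)]=\varepsilon^k/|\Omega|,\qquad Gu(y)=\int_{W_{h(y)}}\hat u(t)e^{-i(t,y)}d^*t.$$

*The second identity holds whenever $\hat u$ is bounded and has compact support.*

PROOF. Let $Y$ be uniform on $\Omega$. Let $q_i(y_1,\dots,y_i)$ be the conditional density of $Y_i$ given the preceding coordinates, set to zero where it is undefined or infinite. Then $\int q_i\,dy_i\le1$, and $q_1\cdots q_k=1/|\Omega|$ almost everywhere on $\Omega$. Put $h_i=\varepsilon q_i$ and

$$T_iu(y)=\int\frac{\sin\big(h_i(y)(y_i-x)\big)}{\pi(y_i-x)}\,u(y_1,\dots,y_{i-1},x,y_{i+1},\dots,y_k)\,dx.$$

By the Cauchy–Schwarz inequality, $|T_iu(y)|^2\le\pi^{-1}h_i(y)\int|u|^2dx$, with the integral over the same line. Integrating first in $y_i$ gives $\|T_i\|\le\sqrt\varepsilon$.

Take $G=(I-T_k)\cdots(I-T_1)$. The functions $h_1,\dots,h_{i-1}$ do not depend on $y_i$. Therefore the $i$th factor simply inserts the indicator of $\{|t_i|>h_i(y)\}$ into the Fourier integral. □

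**THEOREM 2.** *Let $\Omega$ and $\varepsilon$ be as in Lemma 2, with $\varepsilon_1<1$, and let $\lambda>0$. There is an estimator $f_n$ such that, for all $f\in\Sigma_\phi\cap L_2$,*

$$(1-\varepsilon_1)\big(E_f\|f_n-f\|^2\big)^{1/2}\le\big(\lambda^2+n^{-1}V(\lambda,\varepsilon^k/|\Omega|)\big)^{1/2}+\|f1_{\Omega^c}\|.$$

PROOF. Let $\mathcal M$ be the Fourier multiplier with symbol $w=(1-\lambda\sqrt\phi)_+$. Define $K_y\in L_2$ by

$$\hat K_y(t)=1_\Omega(y)\,w(t)1_{W_{h(y)}}(t)e^{i(t,y)}.$$

Then $\|K_y\|^2\le V(\lambda,\varepsilon^k/|\Omega|)$ for almost all $y$. Put

$$Z=\frac1n\sum_{j=1}^nK_{X_j},\qquad B=\mathcal M(I-G^*)1_\Omega,\qquad f_n=(I-B)^{-1}Z.$$

Here $\|B\|\le\varepsilon_1$. Testing against the functions $u$ of Lemma 2 shows that $EZ=\mathcal MG^*(1_\Omega f)=\mathcal M(1_\Omega f)-Bf$. Consequently

$$(I-B)(f_n-f)=(Z-EZ)-(I-\mathcal M)f-\mathcal M(f1_{\Omega^c}).$$

It remains to use $\|(I-\mathcal M)f\|\le\lambda\|f\|_\phi$. □

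To choose $\Omega$ from the data we need some dyadic notation. For $j\in Z^k$ put $\langle j\rangle=j_1+\dots+j_k$, and likewise for real vectors. Let $\mathscr D_j$ be the partition of $R^k$ into dyadic boxes with sides $2^{-j_i}$. Put

$$p_R=\int_Rf,\qquad S_j(\delta)=\sum_{R\in\mathscr D_j}p_R\min(1,p_R/\delta).$$

**LEMMA 3.** *For a density $f\in L_2$, numbers $a_j\ge0$ and $0<\delta\le1$,*

$$\sum_ja_jS_j(\delta)\le4\sum_{\nu\ge0}2^{-\nu}\sup\Big\{\sum_{j\le z}a_j:\ z\in R^k,\ 2^{\langle z\rangle}\le C\|f\|^2(2^\nu/\delta)^{k+2}\Big\}.$$

PROOF. Cut each axis into $N=\lceil8k/\delta\rceil$ intervals of equal marginal probability. This produces $N^k$ cells. Discard those of volume less than $\delta^2/(16N^k\|f\|^2)$. By the Cauchy–Schwarz inequality, their total probability is at most $\delta/4$.

The cells that overlap a box $R$ without being contained in it lie in $2k$ slabs, of total probability at most $\delta/4$. So if $p_R\ge\delta$, the retained cells inside $R$ have probability at least $p_R/2$.

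A cell with sides $2^{-z_i}$ lies in at most one box of $\mathscr D_j$, and only if $j\le z$. Hence

$$\sum_ja_j\sum_{R\in\mathscr D_j,\ p_R\ge\delta}p_R\le2\sup\Big\{\sum_{j\le z}a_j:2^{\langle z\rangle}\le C\|f\|^2\delta^{-k-2}\Big\}.$$

Apply this with $2^{-\nu}\delta$ in place of $\delta$, multiply by $2^{1-\nu}$, and sum over $\nu$. □

In particular, for every integer $l$,

$$\sum_{\langle j\rangle=l}S_j(\delta)\lesssim\big(1+\ln_+(2^{-l}\|f\|^2\delta^{-k-2})\big)^{k-1}.\tag{2.5}$$

Choose a smooth even $\psi\ge0$, supported in $1/2\le|t|\le2$, with $\sum_l\psi(2^{-l}t)=1$ for $t\ne0$. Define $\Psi_j$ by $\hat\Psi_j(t)=\prod\psi(2^{-j_i}t_i)$. For $R\in\mathscr D_j$ with center $x^R$ put

$$\omega_R(x)=2^{\langle j\rangle}\prod_i(1+2^{j_i}|x_i-x_i^R|)^{-2}.$$

For $y\in R$ and $R'\in\mathscr D_{j'}$ we have

$$|\Psi_j(x-y)|\lesssim\omega_R(x),\quad \int\omega_R=2^k,\quad\sum_{R\in\mathscr D_j}\omega_R\lesssim2^{\langle j\rangle},\quad\int\omega_R\omega_{R'}\lesssim2^{\langle j\wedge j'\rangle}.\tag{2.6}$$

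By the Cauchy–Schwarz inequality, $(\sum_{\mathscr D_j}a_R\omega_R)^2\lesssim2^{\langle j\rangle}\sum_{\mathscr D_j}a_R^2\omega_R$. In particular $\|\Psi_j*f\|^2\lesssim2^{\langle j\rangle}S_j(1)$.

For $f\in\Sigma_\phi\cap L_2$, (2.5) now gives

$$\|f\|^2\le1+C\sum_{2^{\langle j\rangle}\le2^kv(1)}2^{\langle j\rangle}S_j(1)\lesssim(1+\ln_+\|f\|)^{k-1}.$$

Thus $\|f\|\le C$. Convolution with a Gaussian density preserves $\Sigma_\phi$, so this bound extends to all of $\Sigma_\phi$.

**LEMMA 4.** *Fix $A\ge2$. From the first $n'=\lfloor n/A\rfloor$ observations one can construct a set $\Omega$ with $|\Omega|\ge1$ such that, uniformly over $\Sigma_\phi$ and for large $n$,*

$$E_f|\Omega|\lesssim_Am^k/r,\qquad E_f\|f1_{\Omega^c}\|^2\le Cr/A+C_Av_n/n.$$

PROOF. Let $J$ consist of the $j$ for which $2^{\langle j\rangle}\ge n^{-2}$ and the support of $\hat\Psi_j$ meets $\Lambda_{A/\sqrt r}$. For $j\in J$ we have $2^{\langle j\rangle}\lesssim_Av_n$. Also, the disjoint boxes $\prod(2^{j_i-2},2^{j_i-1}]$, $j\in J$, lie in $\Lambda_{A/\sqrt r}$. By Lemma 1(ii), for every $z$,

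$$\sum_{j\in J,\ |j-z|_\infty\le M}2^{\langle j\rangle}\lesssim_A(1+M/m)^knr.\tag{2.7}$$

If $j\in J$ and $j\le z$, then $|j-z|_\infty\le\langle z\rangle+2\log_2n$. So Lemma 3, (2.7) and (2.5) yield

$$\sum_{j\in J}2^{\langle j\rangle}S_j(1/n)\lesssim_Anr,\qquad\sum_{j\in J}S_j(1/n)\lesssim_Am^k.\tag{2.8}$$

By the ellipsoid condition and (2.5), the remainder $g=f-\sum_J\Psi_j*f$ satisfies

$$\|g\|^2\le r/A^2+Cn^{-2}m^{k-1}\le2r/A^2.$$

Let $N_R$ count the first $n'$ observations in $R$. Define

$$H=\sum_{j\in J}\ \sum_{R\in\mathscr D_j,\ N_R\ge2}\frac{N_R}{n'}\,\omega_R,\qquad\Omega=\{H>r/A\}\cup[0,1]^k.$$

Since $EN_R1\{N_R\ge2\}\le n'p_R\min(1,np_R)$, (2.8) gives $E\int H\lesssim_Am^k$. This proves the first bound. It also shows that $H$ has finitely many terms almost surely. So $\Omega$ ranges over a countable family of sets.

Call $R$ *missed* if $N_R<\max(2,n'p_R/2)$. By Chernoff's bound this has probability at most $Ce^{-n'p_R/8}$. Put

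$$u_j=\sum_{R\in\mathscr D_j\text{ missed}}\Psi_j*(f1_R),\qquad u=\sum_{j\in J}u_j.$$

The series converges in $L_2$, since the spectra have bounded overlap. By (2.6), $|f-g-u|\le C_0H$.

We estimate $u$ in $L_4$. Let

$$a_R=p_RP(R\text{ is missed})^{1/4},\qquad U_j=\sum_{\mathscr D_j}a_R\omega_R,\qquad\beta_j=2^{\langle j\rangle}\sum_{\mathscr D_j}a_R^2.$$

Then $a_R\lesssim_A\min(p_R,1/n)$, so $\sum_J\beta_j\lesssim_Ar$ by (2.8). Minkowski's inequality gives $(Eu_j^4)^{1/4}\lesssim U_j$ pointwise. By (2.6),

$$\|U_j\|^2\lesssim\beta_j,\qquad\|U_j\|_\infty\lesssim_A2^{\langle j\rangle}/n,\qquad\int U_j^2U_{j'}^2\lesssim2^{\langle j\wedge j'\rangle}\beta_j\beta_{j'}.$$

The product Littlewood–Paley inequality [Stein (1970), Chapter IV] states that $\|\sum u_j\|_4\lesssim\|(\sum|u_j|^2)^{1/2}\|_4$ when each $\hat u_j$ is supported in the support of $\hat\Psi_j$. Therefore

$$E\|u\|_4^4\lesssim\sum_{j,j'\in J}\int U_j^2U_{j'}^2.$$

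If $|j-j'|_\infty>2\log_2n$, then

$$2^{\langle j\wedge j'\rangle}=2^{(\langle j\rangle+\langle j'\rangle-|j-j'|_1)/2}\lesssim_Av_n/n.$$

For fixed $j$, the sum of $\|U_{j'}\|_\infty^2$ over the remaining $j'$ is $\lesssim_Av_nr/n$, by (2.7). Together these give $E\|u\|_4^4\lesssim_Ar^2v_n/n$.

Put $\tau=3C_0r/A$. At almost every point outside $\Omega$, at least one of $f\le\tau$, $f\le3|g|$, $f\le3|u|$ holds. Since $\int f=1$,

$$\|f1_{\Omega^c}\|^2\le\tau+9\|g\|^2+81\tau^{-2}\|u\|_4^4 .$$

Taking expectations finishes the proof. □

PROOF OF THE UPPER BOUNDS IN THEOREM 1. Fix $A$ and a small $\varepsilon$. Construct $\Omega$ by Lemma 4, and apply Theorem 2 to the other $n-n'$ observations, with $r/m\le\lambda^2\le2r$.

By Markov's inequality, the event $\varepsilon^k/|\Omega|<re^{-\sqrt m}$ has probability $O(m^ke^{-\sqrt m})$. By (2.2) and $E|\Omega|\le n^2$, the second moment of $V(\lambda,\varepsilon^k/|\Omega|)$ is at most $m^Cv_n^2$. Hence

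$$EV(\lambda,\varepsilon^k/|\Omega|)\le V(\lambda,re^{-\sqrt m})+o(nr).$$

It follows that

$$(1-\varepsilon_1)\Delta_n^{1/2}\le\Big(\lambda^2+\frac{V(\lambda,re^{-\sqrt m})}{n(1-1/A)}+o(r)\Big)^{1/2}+\Big(\frac{Cr}A+\frac{C_Av_n}n\Big)^{1/2}.\tag{2.9}$$

With $\lambda^2=r$, Lemma 1(i) and (ii) give $\Delta_n\lesssim r$.

Now assume (C3). Along a subsequence with $v_n=o(nr)$, take $\lambda=\lambda_n$ from (2.4) and use Lemma 1(iii). Letting $n\to\infty$, then $A\to\infty$ and $\varepsilon\to0$, gives $\limsup\Delta_n/r\le1$. Along a subsequence with $v_n/(nr)$ bounded away from zero, the same bound follows from $\Delta_n\le P_n$ and Lemma 1(iv). Every subsequence contains one of these two kinds. □

## 3. Lower bounds

We put Pinsker's Gaussian prior on a widely spread density, as in Golubev (1992) and Dalelane (2005). Here the spreading must come close to the limit set by positivity. Let

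$$P(h)=\inf_{\lambda>0}\{\lambda^2+n^{-1}V_h(\lambda)\}.$$

**THEOREM 3.** *Under (C1) and (C2), $\Delta_n\ge P(h)-o(r)$ uniformly over all $h$ with $[h]\ge re^{\sqrt m}$.*

PROOF. Decreasing $h$ increases $P(h)$, so we may assume $[h]=re^{\sqrt m}$. Fix $0<\varepsilon<1/4$. Constants in this proof may depend on $\varepsilon$.

*The variances.* Let $\lambda$ minimize $F(\lambda)=\lambda^2+V_h(\lambda)/n$ over $\lambda^2\ge r/m$. By (2.3), $P(h)\le F(\lambda)\le4r$. Put $w=(1-\lambda\sqrt\phi)_+1_{W_h}$. Differentiation gives

$$n^{-1}\int w\sqrt\phi\,d^*t\le\lambda,$$

with equality unless $\lambda^2=r/m$. Since $w=w^2+\lambda w\sqrt\phi$, we get

$$F(\lambda)-r/m\le n^{-1}\int w\,d^*t\le F(\lambda).$$

Define $\sigma=n^{-1}\min\{m,w/(1-w)\}$. Then

$$\int\phi\sigma\,d^*t\le1,\qquad\int\sigma\,d^*t\lesssim mr,\qquad\int\frac{\sigma}{1+n\sigma}\,d^*t\ge P(h)-O(r/m).\tag{3.1}$$

Moreover, $\sigma$ vanishes outside $W_h\cap\{\phi\le m/r\}$. If this set is empty there is nothing to prove. Otherwise $\phi(h)\le m/r$.

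*The family.* Let $\Pi$ be the centered box with sides $L_i=D/h_i$, where $D^k=e^{\sqrt m}m^{-4}$. Its volume is $N=1/(rm^4)$.

Choose a Schwartz density $g_0\le1$ with spectrum in some cube $[-a,a]^k$ and with $g_0\ge1-\varepsilon$ on $[-1/2,1/2]^k$. It is obtained by smoothing the uniform density on a slightly larger cube. Put $g(x)=N^{-1}g_0(x_1/L_1,\dots,x_k/L_k)$. By (C1),

$$\|g\|_\phi^2\le\phi(ah/D)/N\lesssim D^{-c}m^5\to0.$$

For $\tau$ in the lattice $\prod(2\pi/L_i)Z$, let $Q_\tau$ be the lattice cell centered at $\tau$. Its $d^*t$ measure is $1/N$. Put

$$s_\tau=N\int_{Q_\tau}\sigma((1+\varepsilon)t)\,d^*t\le m/n,$$

and retain only the $\tau$ with $s_\tau>0$. If $t\in Q_\tau$, $\sigma((1+\varepsilon)t)>0$ and $|u_i|\le a/L_i$, then for large $n$

$$(1-\varepsilon)|t_i|\le|\tau_i+u_i|\le(1+\varepsilon)|t_i|.\tag{3.2}$$

In particular $|\tau_i|\ge h_i/2$, so $\hat g(\tau)=\hat g(2\tau)=0$. Also $|\tau_i|L_i\le Dv(\sqrt{m/r})/[h]\le n^C$.

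List as $e_\nu$ the functions $\sqrt2\cos(\tau,x)$ and $\sqrt2\sin(\tau,x)$ with $\tau_1>0$. Let $s_\nu$ be the corresponding $s_\tau$. Then $\int ge_\nu=0$ and $\int ge_\nu^2=1$. Take independent centered Gaussian variables $\theta_\nu$ with variances $s_\nu$, and put $\eta=\sum\theta_\nu e_\nu$. Let $\Theta$ be the event

$$\|\eta\|_\infty\le\varepsilon,\qquad\|g\eta\|_\phi^2\le(1+\varepsilon)^{-1},\qquad|\theta_\nu|\le m\sqrt{s_\nu}\ \text{ for all }\nu.$$

On $\Theta$ we have $g(1+\eta)\in\Sigma_\phi$ for large $n$.

We claim that $P(\Theta^c)\lesssim m^6/n$. By (3.1), $\eta(x)$ has variance $O(m^{-3})$. By Bernstein's inequality, $\|\eta\|_\infty$ is at most twice the maximum of $|\eta|$ over a grid of $n^C$ points. Gaussian tail bounds therefore handle the first and third requirements.

For the second, (3.2) and $\|g\|^2\le1/N$ give

$$E\|g\eta\|_\phi^2\le\int(\phi\sigma)((1+\varepsilon)t)\,d^*t\le(1+\varepsilon)^{-k}.$$

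Since the periodization of $g_0^2$ is bounded, we also have

$$\|g\eta\|_\phi^2\le(m/r)\|g\eta\|^2\lesssim m^5\sum\theta_\nu^2.$$

As a quadratic form in standard normal variables, $\|g\eta\|_\phi^2$ thus has trace at most $1$ and eigenvalues $O(m^6/n)$. Its variance is $O(m^6/n)$, and Chebyshev's inequality proves the claim.

*The Bayes risk.* Take a smooth $\chi$ with $\chi(y)=y$ for $|y|\le\varepsilon$, $|\chi|\le2\varepsilon$ and $|\chi'|\le1$. For every $\theta$ let $f_\theta$ be the density proportional to $g(1+\chi(\eta))$. It equals $g(1+\eta)$ on $\Theta$.

The score for $\theta_\nu$ is the centered version of $\chi'(\eta)e_\nu/(1+\chi(\eta))$. So the Fisher information $I_\nu$ is at most $(1-2\varepsilon)^{-2}$. The van Trees inequality [Gill and Levit (1995)] gives, for every bounded statistic $\tilde\theta_\nu$,

$$E(\tilde\theta_\nu-\theta_\nu)^2\ge\frac1{nEI_\nu+1/s_\nu}\ge(1-2\varepsilon)^2\frac{s_\nu}{1+ns_\nu}.\tag{3.3}$$

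Given an estimator $f_n$ of finite risk, let $\tilde\theta_\nu$ be $N^{-1}\int_\Pi(f_n/g-1)e_\nu$, truncated at $\pm m\sqrt{s_\nu}$. On $\Theta$, Bessel's inequality gives

$$\|f_n-f_\theta\|^2\ge(1-\varepsilon)^2N^{-1}\sum_\nu(\tilde\theta_\nu-\theta_\nu)^2.$$

The contribution of $\Theta^c$ to the left side of (3.3) is $O(m^2s_\nu P(\Theta^c)^{1/2})$. This is $o(s_\nu/(1+ns_\nu))$ uniformly in $\nu$. Finally, by Jensen's inequality,

$$\frac1N\sum_\nu\frac{s_\nu}{1+ns_\nu}\ge(1+\varepsilon)^{-k}\int\frac\sigma{1+n\sigma}\,d^*t.$$

Combine these bounds with (3.1) and let $\varepsilon\to0$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 1. For (ii), let $\lambda^2=r/2$. By (2.3), some $h^0$ with $[h^0]=r/2$ has $V_{h^0}(\lambda)\ge nr/4$. The integrand is supported in a logarithmic cube of side $O(m)$, and hence in boundedly many small cubes. One of them, with corner $h$, contributes at least $cnr$.

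The bound on the measure of a small cube forces $[h]\gtrsim r\sqrt n$. Also $V_h(\lambda)\ge cnr$, so $P(h)\ge\min(1/2,c)r$. Now apply Theorem 3.

For (iii), consider $\lambda^2+V_{e^z}(\lambda)/n$ for $r/m\le\lambda^2\le2r$ and $e^{\langle z\rangle}=re^{\sqrt m}$. This function is continuous, convex in $\lambda$ and quasi-concave in $z$. Both domains are convex and the first is compact. By Sion's (1958) minimax theorem and Lemma 1(iii),

$$\sup_z\min_\lambda\{\lambda^2+V_{e^z}(\lambda)/n\}=\min_\lambda\{\lambda^2+V(\lambda,re^{\sqrt m})/n\}\ge r-o(r).$$

Admitting $\lambda^2<r/m$ lowers the minimum by at most $r/m$. Values $\lambda^2>2r$ give at least $2r$. Theorem 3 therefore yields $\Delta_n\ge r-o(r)$.

For (i), suppose that (C2) fails. Then $v(s)=\infty$ for every $s>0$. So for each $p>0$ there is a positive vector $t$ with $[t]=p$ and $\phi(t)\le1/p$. Take two distinct densities $g_1,g_2$ with spectrum in $[-1,1]^k$. Being analytic, they are positive almost everywhere, so their two-point minimax risk is positive for every $n$. The densities $pg_l(t_1x_1,\dots,t_kx_k)$, $l=1,2$, belong to $\Sigma_\phi$, and their two-point risk is $p$ times as large. Let $p\to\infty$. □

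## 4. Illustrations

All the weights below satisfy (C1)–(C3). Put

$$\gamma_n=\frac{(\ln n)^{k-1}}{\pi^k(k-1)!\,n},\qquad c_\beta=\int_0^1(1-p^\beta)^2dp,$$

$$R_\beta(\gamma)=\min_{\lambda>0}\{\lambda^2+\gamma c_\beta\lambda^{-1/\beta}\}=(2\beta+1)^{1/(2\beta+1)}\Big(\frac{\beta\gamma}{\beta+1}\Big)^{2\beta/(2\beta+1)}.$$

Lemma 1(i) and (2.4) determine the relevant values of $\lambda$ up to powers of $\ln n$.

EXAMPLE 1. Let $\phi=0$ on $\{|t_1\cdots t_k|\le a\}$ and $\phi=\infty$ elsewhere. Then $\lambda^2=n^{-1+o(1)}$, and (2.1) gives $r_n\sim a\gamma_n$.

EXAMPLE 2. Let $\phi=L^{-2}|t_1\cdots t_k|^{2\beta}$, $\beta>0$, so that only one mixed derivative is bounded. Then $\lambda^{-2-1/\beta}=n^{1+o(1)}$. By (2.1), $V(\lambda,\lambda^2)/n\sim\gamma_nc_\beta(L/\lambda)^{1/\beta}$.

EXAMPLE 3. Let $\phi=|t_1\cdots t_k|^{2\beta}+\sum|t_i|^{2\alpha}$, where $0<\alpha<k\beta$. Here $\ell=\ln(1/\lambda)\sim\beta(2\beta+1)^{-1}\ln n$. Write

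$$|t_i|=e^{\ell u_i},\qquad h_i=e^{\ell\zeta_i},\qquad p=\lambda^{1/\beta}|t_1\cdots t_k|,$$

and integrate in $(p,u_1,\dots,u_{k-1})$.

For fixed $p\in(0,1)$, the function $(1-\lambda\sqrt\phi)_+^2$ tends almost everywhere to $(1-p^\beta)^2$ times the indicator of the simplex

$$T=\{u:\langle u\rangle=1/\beta,\ u_i<1/\alpha\}.$$

It is dominated by the indicator of a fixed simplex of side $O(1+|\ln p|)$. Hence, uniformly in $h$,

$$V_h(\lambda)=\pi^{-k}c_\beta\lambda^{-1/\beta}\ell^{k-1}\big(\operatorname{vol}(T\cap\{u>\zeta\})+o(1)\big).$$

Volume is measured in the coordinates $u_1,\dots,u_{k-1}$.

Pinsker's formula uses all of $T$. Formula (1.1) requires $\langle\zeta\rangle=-2$. By log-concavity and symmetry, the best choice is $\zeta_i=-2/k$.

For $k=3$ and $\alpha=\beta=1$, the triangle $T$ has area $2$. The constraints $u_i>-2/3$ remove three corners of area $1/18$ each, leaving $11/6$. For $k=2$, a segment of length $2/\alpha-1/\beta$ is intersected with a concentric one of length $2+1/\beta$.

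Table 1 collects the results, with $\vartheta=(2\beta-\alpha)/(\alpha(2\beta+1))$.

**TABLE 1**

| Class | Asymptotics of $\Delta_n$ | Asymptotics of $P_n$ |
|---|---|---|
| Example 1 | $a\gamma_n$ | $\infty$ |
| Example 2 | $L^{2/(2\beta+1)}R_\beta(\gamma_n)$ | $\infty$ |
| Example 3, $k=3$, $\alpha=\beta=1$ | $R_1(11\gamma_n/27)$ | $R_1(12\gamma_n/27)$ |
| Example 3, $k=2$, $\alpha<2\beta$ | $R_\beta(\min(1,\vartheta)\gamma_n)$ | $R_\beta(\vartheta\gamma_n)$ |

In the last line Pinsker's constant is correct exactly when $\alpha\ge\beta/(\beta+1)$. As $\alpha\to0$ it is too large by an arbitrarily large factor.

## 5. Further results

Call an estimator *linear* if it has the form $n^{-1}\sum_jK_n(x,X_j)$ with nonrandom $K_n$. All the estimators in Hasminskii and Ibragimov (1990) have this form. The next theorem shows that the data-dependent step of Section 2 is needed.

**THEOREM 4.** *In Examples 1 and 2 there is $c>0$ such that, for every $n$, every linear estimator has maximal risk at least $c$.*

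PROOF. The set $\Sigma_\phi$ contains a Schwartz density $g$, for instance a widely spread one with compact spectrum. Choose $d>0$ and a real $\xi\in L_2$ such that $\int g\xi=1$ and $\hat\xi$ is bounded and supported in $\{d\le|t_1|<2d\}$.

For $l=1,\dots,J$ put $g_l(x)=g(2^lx_1,2^{-l}x_2,x_3,\dots,x_k)$, and define $\xi_l$ in the same way. All translates of the $g_l$ lie in $\Sigma_\phi$. The $\xi_l$ have disjoint spectra.

Suppose that the maximal risk is at most $1/(4\|\xi\|^2)$. Put $K_y=K_n(\cdot,y)$ and $\kappa_l(z,y)=\int K_y(x)\xi_l(x-z)\,dx$. The bound on the bias gives $\int\kappa_l(z,y)g_l(y-z)\,dy\ge1/2$. Together with the bound on the variance, this yields, for every $z$,

$$\int\kappa_l(z,y)^2g_l(y-z)\,dy\ge\frac14,\qquad\int\|K_y\|^2g(y-z)\,dy\le Cn.$$

By Plancherel's theorem, $\sum_l\int\kappa_l(z,y)^2dz\le C\|K_y\|^2$.

Let $\omega(z)=(1+2^{-J}|z|)^{-k-1}$. Then $\omega(z)g_l(y-z)\le C\omega(y)$ and $\omega\le C\,\omega*g$, with $C$ independent of $J$. Therefore

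$$\frac J4\int\omega\le C\int\omega(y)\|K_y\|^2dy\le Cn\int\omega .$$

This is false for large $J$. □

Lemma 2 also bounds Kolmogorov's diameters. Let $\Omega$ be any Borel set of finite positive measure. Let $F$ consist of the $u\in L_2$ that vanish outside $\Omega$ and satisfy $\int|t_1\cdots t_k|^{2\beta}|\hat u|^2d^*t\le1$. Then

$$d_N(F)\le C_{k,\beta}\big(|\Omega|(\ln N)^{k-1}/N\big)^\beta,\qquad N\ge2.\tag{5.1}$$

This is the order found by Babenko (1960) on the torus. The constant does not depend on the shape of $\Omega$.

To prove (5.1), take $\varepsilon_1=1/4$. In the proof of Theorem 2, let $\mathcal M$ be the projection onto the frequencies $|t_1\cdots t_k|\le a$, where $a|\Omega|=cN/(\ln N)^{k-1}$. For small $c$, (2.1) shows that $\mathcal MG^*1_\Omega$ has squared Hilbert–Schmidt norm at most $N/16$. So it equals $T+B'$, where $T$ has rank at most $N$ and $\|B'\|\le1/4$. For $u\in F$,

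$$(I-B-B')u=Tu+(I-\mathcal M)u.$$

Thus $u$ lies within $2a^{-\beta}$ of the range of $(I-B-B')^{-1}T$.

## 6. Remarks and problems

1. Adding a positive constant to $\phi$ does not change the conclusions of Theorem 1(ii) and (iii). The class becomes smaller, while the densities used in Theorem 3 have $L_2$ norms tending to zero and so remain in it. Weights such as $\prod(1+|t_i|^{2\beta})$ are therefore covered.

2. By Theorem 4, the class of Example 1 has no reproducing kernel $K(x-y)$ with $K\in L_2$. Its risk is nevertheless within a logarithmic factor of $1/n$.

3. Without (C3) we have proved only the order of $\Delta_n$. We do not know whether $\Delta_n\sim r_n$ for all weights satisfying (C1) and (C2).

4. Our estimator depends on $\phi$ and on the coordinate system. We have not treated adaptation to either, or $L_p$ losses with $p\ne2$. It would also be interesting to find the analogue of (1.1) for nonmonotone weights such as $(t_1^2+t_2^2-t_3^2)^2$.
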